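# A safeguarded nonmonotone adaptive trust region line search method with optimal complexity for unbounded positive semidefinite secant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We safeguard the radius in the nonmonotone adaptive trust region line search method of Wang, Ding and Qu, and remove the assumption that the Hessian approximations $B_k$ are bounded. For a continuously differentiable objective and steps with Cauchy-type decrease, every accumulation point is stationary if $\sum_k 1/(1+\|B_k\|)=\infty$. This growth condition cannot be weakened. If the gradient is locally Lipschitz, positive semidefinite secant updates need no growth condition at all; this covers the standard BFGS and DFP updates with skipping. If moreover the objective is bounded below, the gradient is globally Lipschitz and no update is skipped, as in the Li–Fukushima update, then $O(\varepsilon^{-2})$ iterations give a gradient of norm at most $\varepsilon$. With limited backtracking the number of evaluations has the same optimal order. For arbitrary matrices, the whole sequence converges if the Kurdyka–Łojasiewicz property holds at one accumulation point. With BFGS matrices and exact subproblem solutions, convergence to a nondegenerate minimizer with locally Lipschitz Hessian is superlinear.

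**Keywords:** Unconstrained optimization; Trust region method; Nonmonotone adaptive; Unbounded Hessian approximations; Complexity

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable and possibly nonconvex. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region method takes its trial step $d_k$ from the subproblem

$$\min\ m_k(d)=g_k^Td+\tfrac12 d^TB_kd,\qquad \|d\|\le\Delta_k. \tag{2}$$

The step is usually judged by $\rho_k=(f_k-f(x_k+d_k))/\mathrm{pred}_k$, where $\mathrm{pred}_k=-m_k(d_k)$.

Grippo et al. [1] allowed $f$ to increase by comparing new values with $F_k=\max_{0\le j\le m(k)}f_{k-j}$, where $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,N\}$. Nocedal and Yuan [2] searched along a rejected step instead of solving (2) again. Ahookhosh et al. [3] used the line search condition

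$$f(x_k+\alpha d_k)\le R_k+\sigma\alpha g_k^Td_k,\qquad R_k=\eta_kF_k+(1-\eta_k)f_k. \tag{3}$$

Wang, Ding and Qu [4] combined (3) with a new ratio and a radius based on that of Li [5]:

$$\widehat\rho_k=\frac{R_k-f(x_k+d_k)}{F_k-f_k+\mathrm{pred}_k},\qquad \widehat\Delta_k=c_k\frac{\|s_{k-1}\|}{\|y_{k-1}\|}\|g_k\|. \tag{4}$$

Here $s_k$ is the step, $y_k=\nabla f(x_k+s_k)-g_k$, and $c_k$ is adjusted according to the ratio. Their matrices come from the BFGS formula

$$B_{k+1}=B_k+\frac{z_kz_k^T}{z_k^Ts_k}-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}. \tag{5}$$

Following Li and Fukushima [6], they take $z_k=y_k+\|g_k\|s_k$ when $y_k^Ts_k>0$; otherwise they skip the update. Their main theorem [4, Theorem 3.1] states that $\|g_k\|\to0$ if $f$ is twice continuously differentiable, the level set is bounded and $\sup_k\|B_k\|<\infty$. The last hypothesis is assumed, not derived from (5).

Much less is known without it. The theory of Powell [7] and Toint [8] gives $\liminf\|g_k\|=0$ when $\sum_k1/(1+\max_{j\le k}\|B_j\|)=\infty$. The recent study of radius rules by Rieussec and Bastin [9] also obtains only the lower limit under this condition, and the full limit for bounded matrices. Diouane et al. [10] proved the sharp complexity $O(\varepsilon^{-2/(1-p)})$ when $\|B_k\|=O(k^p)$ with $p<1$. For $p=1$, the growth usually available for quasi-Newton updates, their bound is exponential in $\varepsilon^{-2}$. Among line search methods, BFGS can fail on nonconvex functions [11], and Ding et al. [12] recently proved an $O(\varepsilon^{-2})$ bound for it on convex functions. Convergence of the whole sequence under a Łojasiewicz-type inequality has been obtained by restricting the matrices, the acceptance test, or the relation between steps and gradients [13–16].

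We show that the bound on $B_k$ can be removed by controlling the radius. The matrices are never reset or truncated, and every step lies along a solution of (2). The results are as follows.

* For $f\in C^1$, all accumulation points are stationary if $\sum_k1/(1+\|B_k\|)=\infty$. Compared with [7–9], the running maximum disappears, and on a bounded level set the lower limit becomes a limit. For positive semidefinite secant updates and locally Lipschitz $\nabla f$, no growth condition is needed (Theorem 3.1).
* The Kurdyka–Łojasiewicz property at one accumulation point gives convergence of $\{x_k\}$ for arbitrary matrices (Theorem 3.1).
* For positive semidefinite secant updates without skipping, and $f$ bounded below with Lipschitz gradient, the complexity is $O(\varepsilon^{-2})$, independently of $n$ and $\|B_k\|$ (Theorem 3.2). No method has a better dimension-free order on this class of functions [17].
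* The safeguards preserve superlinear convergence to nondegenerate minimizers under the Dennis–Moré condition, with exact subproblem solutions. For BFGS and a locally Lipschitz Hessian, this condition is proved (Theorem 3.3).

Several ingredients come from earlier work. A radius computed from the model curvature along a descent direction was used by Shi and Guo [18], and Kamandi et al. [19] took the previous step as that direction. Hamad and Hinder [20] compared the decrease with the step length times the new gradient norm. Updates along rejected steps appear in [21]. Lemma 3.2 adapts the Łojasiewicz argument of [13]. Lemma 3.5 uses the potential of Byrd and Nocedal [22] and the observation of Ouyang and Milzarek [15] that finite length suffices for that analysis.

Section 2 describes the algorithm and Sect. 3 analyses it. Section 4 shows that the growth condition is exact and that the original radius does not have these properties. Section 5 concludes.

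## 2 New algorithm

We keep $\widehat\Delta_k$ as the proposed radius, with $\widehat\Delta_k=\infty$ if $k=0$ or $y_{k-1}=0$, and place it between a floor and a cap. The floor is

$$a_k=\frac{\|g_k\|}{L_0+b_k}, \tag{6}$$

where $L_0>0$ is an arbitrary constant and $b_k\ge0$ is a measure of model curvature specified below. The cap $r_k$ is computed from a measure $\delta_k\ge 0$ of the decrease, through

$$\omega_k=\min\left\{\frac{\delta_k}{\min\{\|g_k\|,\|g_{k+1}\|\}},\ \delta_k^{1/3}\right\}. \tag{7}$$

Each iteration is a *free*, *probe* or *closing* iteration, and

$$\Delta_k=\begin{cases}\max\{a_k,\min\{\widehat\Delta_k,r_k\}\}, & k\text{ free},\\ a_k,&\text{otherwise}.\end{cases} \tag{8}$$

A probe is made after a run of poor progress. Its step may be extremely short, but it points well downhill. A secant update then corrects the model curvature along that step, and the closing iteration uses the corrected direction.

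The ratio $\widehat\rho_k$ is a weighted mean of $\eta_k$ and $\rho_k$, so it can be small even when the model is exact. We therefore use $\widetilde\rho_k=\max\{\widehat\rho_k,\rho_k\}$. When $\eta_k\ge\mu_2$, this leads to the same decisions as $\widehat\rho_k$.

**Algorithm 2.1** (Safeguarded nonmonotone adaptive trust region algorithm)

*Step 0.* Choose $x_0$, a symmetric $B_0$, and constants $0<\mu_1<\mu_2<1$, $0<\beta_1<1<\beta_2$, $\sigma,\theta\in(0,1)$, $\eta_{\max}\in[0,1)$, $L_0,r_0>0$, $\kappa\ge1$, $\varepsilon\ge0$. Choose integers $N\ge0$, $J\ge1$, and $T\in\{1,2,\dots,\infty\}$. Set $k=0$ and $c_0=1$. Iteration 0 is free. Stop if $\|g_0\|\le\varepsilon$.

*Step 1.* Compute $\Delta_k$ from (8) and an exact or approximate solution $d_k$ of (2).

*Step 2.* Choose $\eta_k\in[0,\eta_{\max}]$. Set $c_{k+1}=\beta_1c_k$ if $\widetilde\rho_k<\mu_1$, $c_{k+1}=\beta_2c_k$ if $\widetilde\rho_k\ge\mu_2$, and $c_{k+1}=c_k$ otherwise.

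*Step 3.* If $\widetilde\rho_k\ge\mu_1$, set $s_k=d_k$, $x_{k+1}=x_k+s_k$ and $\delta_k=\mathrm{pred}_k$. Otherwise try $\alpha=1,\theta,\theta^2,\dots$ until (3) holds, and set $s_k=\alpha d_k$, $x_{k+1}=x_k+s_k$ and $\delta_k=-g_k^Ts_k$. If $\Delta_k>a_k$ and the first $T$ trials fail, abandon the search and set $s_k=\theta^{T-1}d_k$, $x_{k+1}=x_k$ and $\delta_k=0$.

*Step 4.* Set $y_k=\nabla f(x_k+s_k)-g_k$. Stop if $\|g_{k+1}\|\le\varepsilon$.

*Step 5.* Either update the matrix to a symmetric $B_{k+1}$, or skip the update and set $B_{k+1}=B_k$.

*Step 6.* If $k$ is free, set $r_{k+1}=\max\{\beta_1r_k,\kappa\omega_k\}$, and call $k$ *poor* if $\delta_k<\|g_{k+1}\|^2/L_0$. If $k$ is not free, set $r_{k+1}=r_k$.

*Step 7.* Iteration $k+1$ is a probe if the last $J$ iterations were all free and poor, or if $k$ was a probe whose update was skipped. It is a closing iteration if $k$ was a probe whose update was made. Otherwise it is free. Increase $k$ by one and go to Step 1.

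With $T=\infty$ no search is abandoned, as in [4]. A finite $T$ is needed only to bound the number of function evaluations.

We consider two ways of choosing $b_k$ and $d_k$.

(A) Take $b_k=\|B_k\|$, and let $\mathrm{pred}_k$ and $-g_k^Td_k$ both be at least $\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}$ for a fixed $\tau\in(0,1)$. These are the step conditions of [4, Lemma 3.1]. The exact solution of (2) satisfies them [2].

(B) Let $B_k$ be positive semidefinite. Put $v_k=s_{k-1}/\|s_{k-1}\|$ if $k$ is a closing iteration and $-g_k^Ts_{k-1}\ge\frac13\|g_k\|\|s_{k-1}\|$. Put $v_k=-g_k/\|g_k\|$ in all other cases. Take $b_k=v_k^TB_kv_k$, and require $m_k(d_k)\le m_k(tv_k)$ for $0\le t\le\Delta_k$. The exact solution again qualifies.

**Assumption 2.1** Throughout, $f\in C^1(R^n)$ and H1 holds. H2 and H3 are used only where stated.

H1. There is $\tau\in(0,1)$ such that $\|d_k\|\le\Delta_k$ and $\min\{\mathrm{pred}_k,-g_k^Td_k\}\ge\tau\|g_k\|a_k$ for all $k$.

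H2. $\sum_k1/(1+b_k)=\infty$.

H3. The gradient is locally Lipschitz, choice (B) is used, and there is $\chi\ge0$ such that every update that is not skipped satisfies

$$s_k^TB_{k+1}s_k\le|y_k^Ts_k|+\chi\|g_k\|\|s_k\|^2. \tag{9}$$

*Remark 2.1* Both choices imply H1. For (A) this follows from $\Delta_k\ge a_k$ and (6). For (B), let $\gamma=-g_k^Tv_k/\|g_k\|\in[\frac13,1]$. Since $B_k$ is positive semidefinite and $a_kb_k\le\|g_k\|$,

$$-g_k^Td_k\ge\mathrm{pred}_k\ge-m_k(\gamma a_kv_k)\ge\tfrac12\gamma^2\|g_k\|a_k. \tag{10}$$

Thus H1 holds with $\tau=1/18$. In both cases $b_k\le\|B_k\|$, so H2 follows from $\sum_k1/(1+\|B_k\|)=\infty$. One bounded subsequence of $\{B_k\}$ is already enough.

*Remark 2.2* Let $B_0$ be positive definite. The standard BFGS and DFP updates and their convex combinations, skipped when $y_k^Ts_k\le0$, preserve positive definiteness and satisfy (9) with $\chi=0$. The update of [4] does so with $\chi=1$. Any of these formulas can also be used with the Li–Fukushima vector

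$$z_k=y_k+\bigl(\|g_k\|+\max\{0,-y_k^Ts_k/\|s_k\|^2\}\bigr)s_k \tag{11}$$

in place of $y_k$. Then $z_k^Ts_k>0$, no update is skipped, and (9) holds with $\chi=1$. The update (5), (11) agrees with that of [4] whenever $y_k^Ts_k>0$.

## 3 Convergence analysis

Except in Theorem 3.2, we take $\varepsilon=0$ and assume that the algorithm does not stop. Call $k$ a *floor iteration* if $\Delta_k=a_k$. At such an iteration $x_{k+1}=x_k+s_k$, and H1 gives

$$\min\{\delta_k,-g_k^Ts_k\}\ge\tau\|g_k\|\|s_k\|\ge\tau L_0\|s_k\|^2. \tag{12}$$

Every other iteration is free and satisfies

$$\max\{a_k,\|s_k\|\}\le\Delta_k\le r_k. \tag{13}$$

**Lemma 3.1** *The sequence $\{F_k\}$ is nonincreasing. With $\kappa_1=\min\{\mu_1,\sigma\}(1-\eta_{\max})^{N+1}$,*

$$F_k-F_{k+N+1}\ge\kappa_1\max\{\delta_k,\ F_k-f_k,\ F_k-f_{k+1}\}. \tag{14}$$

*If $\{x_k\}$ has an accumulation point $x^*$, then $F_k\downarrow f(x^*)$ and $\delta_k\to0$.*

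*Proof* Put $\mu=\min\{\mu_1,\sigma\}$ and $\nu=1-\eta_{\max}$. Since $f_k\le R_k\le F_k$, every case of Step 3 gives $f_{k+1}\le R_k-\mu\delta_k$. Hence $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$. For $j\ge k$ we have $f_j\le F_j\le F_k$, and so

$$F_k-f_{j+1}\ge\nu(F_k-f_j)+\mu\delta_j .$$

Because $F_{k+N+1}\le\max_{1\le i\le N+1}f_{k+i}$, it follows that

$$F_k-F_{k+N+1}\ge\nu^N(F_k-f_{k+1})\ge\nu^N\bigl(\nu(F_k-f_k)+\mu\delta_k\bigr).$$

This proves (14). If $x^*$ is an accumulation point, then $F_k\ge f(x^*)$ for all $k$, so the left side of (14) tends to zero. Thus $\delta_k\to0$ and $F_k-f_k\to0$, which gives $F_k\to f(x^*)$. □

The function $f$ has the *Kurdyka–Łojasiewicz (KL) property* at $x^*$ if there are $D,\bar t>0$ and a continuous concave function $\varphi$ on $[0,\bar t)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\bar t)$, such that

$$\varphi'(f(x)-f(x^*))\,\|\nabla f(x)\|\ge1$$

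whenever $\|x-x^*\|\le D$ and $0<f(x)-f(x^*)<\bar t$. Real analytic functions have this property at every point. So do $C^1$ functions that are semialgebraic or, more generally, definable in an o-minimal structure [13, 23]. Every $C^1$ function has it at a nonstationary point $x^*$, with $\varphi(t)=2t/\|\nabla f(x^*)\|$.

**Lemma 3.2** *Suppose that $f$ has the KL property at an accumulation point $x^*$. Then $\sum_k\|s_k\|<\infty$, $\sum_{k\text{ free}}r_k<\infty$ and $x_k\to x^*$.*

*Proof* By Lemma 3.1, $\delta_k\to0$, and hence $\omega_k\to0$. By (12), $\|s_k\|\le\omega_k/\tau$ at all sufficiently late floor iterations.

Let $\bar r_K=r_K$ if some iteration $k\ge K$ is free, and $\bar r_K=0$ otherwise. The cap changes only at free iterations, where $r_{k+1}\le\beta_1r_k+\kappa\omega_k$. Therefore $\bar r_K\to0$, and $s_k\to0$ by (13). For large $K$ and all $M\ge K$,

$$\sum_{\substack{K\le k\le M\\ k\text{ free}}}r_k\le\frac{\bar r_K+\kappa\sum_{k=K}^M\omega_k}{1-\beta_1},\qquad \sum_{k=K}^M\|s_k\|\le C\Bigl(\bar r_K+\sum_{k=K}^M\omega_k\Bigr), \tag{15}$$

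where $C=1/\tau+\kappa/(1-\beta_1)$.

Put $E_k=F_k-f(x^*)$, $E_k'=E_{k+N+1}$ and

$$\Psi(t)=2\kappa_1^{-1}\varphi(t/2)+6\kappa_1^{-4/3}t^{1/3}.$$

We claim that

$$\omega_k\le\Psi(E_k)-\Psi(E_k') \tag{16}$$

whenever $E_k<\bar t$ and both $x_k$ and $x_{k+1}$ are within distance $D$ of $x^*$. If $E_k=0$, then $\delta_k=0$ by (14) and the claim is trivial. Let $E_k>0$.

Suppose first that $\min\{f_k,f_{k+1}\}\ge f(x^*)+E_k/2$. The KL inequality shows that $\|g_k\|$ and $\|g_{k+1}\|$ are at least $1/\varphi'(E_k/2)$. By (14) and concavity,

$$\omega_k\le\kappa_1^{-1}\varphi'(E_k/2)(E_k-E_k')\le2\kappa_1^{-1}\bigl(\varphi(E_k/2)-\varphi(E_k'/2)\bigr).$$

In the remaining case, (14) gives $E_k-E_k'\ge\kappa_1E_k/2$. Concavity of the cube root then gives $E_k^{1/3}-(E_k')^{1/3}\ge\kappa_1E_k^{1/3}/6$, and so

$$\omega_k\le(E_k/\kappa_1)^{1/3}\le6\kappa_1^{-4/3}\bigl(E_k^{1/3}-(E_k')^{1/3}\bigr).$$

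Both terms of $\Psi$ are increasing, so (16) follows.

Now choose a large $K$ such that (15) holds, $E_K<\bar t$, $\|s_k\|\le D/2$ for $k\ge K$, and

$$\|x_K-x^*\|+C\bigl(\bar r_K+(N+1)\Psi(E_K)\bigr)\le D/2 .$$

Suppose that $x_K,\dots,x_M$ are within $D/2$ of $x^*$. Then (16) holds for $K\le k\le M$, and telescoping gives $\sum_{k=K}^M\omega_k\le(N+1)\Psi(E_K)$. By (15), $x_{M+1}$ is also within $D/2$ of $x^*$. By induction these bounds hold for every $M$, so both series converge. Since $\|x_{k+1}-x_k\|\le\|s_k\|$, the sequence converges to $x^*$. □

**Lemma 3.3** *Let $k$ be a floor iteration, and let $\nabla f$ be $L$-Lipschitz on the segment from $x_k$ to $x_k+s_k/\theta$. Then either $s_k=d_k$ or*

$$\|s_k\|\ge2\theta(1-\sigma)\tau\|g_k\|/L. \tag{17}$$

*In both cases $\delta_k\ge\kappa_2\|g_k\|^2/(L_0+b_k+L)$, where $\kappa_2=\theta(1-\sigma)\tau^2$.*

*Proof* If $s_k=d_k$, then $\delta_k\ge\tau\|g_k\|a_k$ by H1, which suffices. Otherwise the trial step $s_k/\theta$ violated (3). Since $R_k\ge f_k$,

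$$f(x_k+s_k/\theta)-f_k-g_k^Ts_k/\theta>-(1-\sigma)g_k^Ts_k/\theta\ge(1-\sigma)\tau\|g_k\|\|s_k\|/\theta. \tag{18}$$

The left side is at most $L\|s_k\|^2/(2\theta^2)$. This proves (17), and (12) gives the bound on $\delta_k$. □

The next lemma removes the matrices from this estimate.

**Lemma 3.4** *Suppose that H3 holds and that $k$ is a probe whose update is not skipped. Let $\nabla f$ be $L$-Lipschitz on a convex set containing $x_j$ and $x_j+s_j/\theta$ for $j=k,k+1$. Then*

$$\max\{\delta_k,\delta_{k+1}\}\ge\frac{\kappa_2\|g_k\|^2}{9(L_0+L+\chi\|g_k\|)}. \tag{19}$$

*Proof* Both $k$ and $k+1$ are floor iterations. If $b_k\le8L$, then (19) follows from Lemma 3.3 at iteration $k$.

Let $b_k>8L$. Then $\|y_k\|\le La_k\le\|g_k\|/8$, so $\frac78\|g_k\|\le\|g_{k+1}\|\le\frac98\|g_k\|$. At a probe, (10) holds with $\gamma=1$, and therefore $-g_k^Ts_k\ge\frac12\|g_k\|\|s_k\|$. It follows that

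$$-g_{k+1}^Ts_k\ge\tfrac38\|g_k\|\|s_k\|\ge\tfrac13\|g_{k+1}\|\|s_k\|.$$

Iteration $k+1$ is a closing iteration, so $v_{k+1}=s_k/\|s_k\|$. By (9), $b_{k+1}\le L+\chi\|g_k\|$. Lemma 3.3 at iteration $k+1$ now gives

$$\delta_{k+1}\ge\frac{49}{64}\cdot\frac{\kappa_2\|g_k\|^2}{L_0+2L+\chi\|g_k\|},$$

which implies (19). □

**Lemma 3.5** *Suppose that $x_k\to x^*$, $\nabla f(x^*)=0$ and $\sum_k\|s_k\|<\infty$. Let $\nabla^2f$ be Lipschitz near $x^*$ and positive definite at $x^*$. Suppose that all $B_k$ are positive definite and that, for a fixed $\chi\ge0$, formula (5) is applied with $z_k=y_k+\chi\|g_k\|s_k$ whenever $y_k^Ts_k>0$. Then only finitely many updates are skipped, and*

$$\|(B_k-\nabla^2f(x^*))d_k\|=o(\|d_k\|). \tag{20}$$

*Proof* For large $k$ we have $y_k^Ts_k>0$ and $z_k=A_ks_k$, where

$$A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt+\chi\|g_k\|I .$$

Moreover $A_k\to\nabla^2f(x^*)$, and $\|A_{k+1}-A_k\|=O(\|s_k\|+\|s_{k+1}\|)$ is summable.

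Let $\psi(A,B)=\operatorname{tr}(A^{-1}B)-\ln\det(A^{-1}B)$. Put $\widetilde B_k=A_k^{-1/2}B_kA_k^{-1/2}$, and let $u_k$ be the unit vector along $A_k^{1/2}s_k$. Set $h_k=u_k^T\widetilde B_ku_k$ and $p_k=\|\widetilde B_ku_k\|\ge h_k$. In these coordinates the update adds $1-p_k^2/h_k$ to the trace and divides the determinant by $h_k$. Hence

$$\psi(A_k,B_{k+1})=\psi(A_k,B_k)-\zeta_k,\qquad \zeta_k=\frac{p_k^2-h_k^2}{h_k}+(h_k-1-\ln h_k),$$

and both terms of $\zeta_k$ are nonnegative.

For positive definite $A$ and $B$ we have $\psi(A,B)\ge\max\{1,\frac12\operatorname{tr}(A^{-1}B)\}$. Replacing $A_k$ by $A_{k+1}$ therefore multiplies $\psi$ by at most $1+\epsilon_k$, where $0\le\epsilon_k=O(\|A_{k+1}-A_k\|)$. Thus

$$\psi(A_{k+1},B_{k+1})\le(1+\epsilon_k)\psi(A_k,B_k)-\zeta_k .$$

Since $\sum\epsilon_k<\infty$, the values $\psi(A_k,B_k)$ are bounded and $\sum\zeta_k<\infty$. So $h_k\to1$, $p_k\to1$ and

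$$\|(\widetilde B_k-I)u_k\|^2=p_k^2-2h_k+1\to0 .$$

As $s_k$ is a positive multiple of $d_k$, this gives (20). □

We can now prove the main results.

**Theorem 3.1** (Global convergence) *Let $f\in C^1(R^n)$, and let Algorithm 2.1 generate an infinite sequence $\{x_k\}$ satisfying H1.*

(i) *If H2 or H3 holds, every accumulation point of $\{x_k\}$ is stationary. If in addition $\{x:f(x)\le f_0\}$ is bounded, then*

$$\lim_{k\to\infty}\|g_k\|=0 .$$

(ii) *If $f$ has the KL property at an accumulation point $x^*$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to x^*$, whatever the matrices $B_k$. Under H2 or H3, the limit is stationary.*

*Proof* Part (ii) follows from Lemma 3.2 and part (i). To prove (i), suppose that $x^*$ is a nonstationary accumulation point. The KL property holds at $x^*$, so Lemma 3.2 applies. In particular $x_k\to x^*$, $s_k\to0$ and $\|g_k\|\to\|\nabla f(x^*)\|>0$.

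Assume H2. By (13) and Lemma 3.2, the sum of $a_k$ over the iterations with $\Delta_k>a_k$ is finite. At a floor iteration with $s_k\ne d_k$, inequality (18) holds, since its derivation did not use Lipschitz continuity. Its left side is $o(\|s_k\|)$ by continuity of $\nabla f$ at $x^*$, so there are only finitely many such iterations. At all later floor iterations, H1 gives $\tau a_k\le\|d_k\|=\|s_k\|$. Hence

$$\sum_k\frac{\|g_k\|}{L_0+b_k}=\sum_ka_k<\infty,$$

which contradicts H2.

Assume H3. Since $\delta_k\to0$, all sufficiently late free iterations are poor, so there are infinitely many probes. Lemma 3.4 applies for large $k$, with a Lipschitz constant on a ball around $x^*$. The right side of (19) stays bounded away from zero, so the update is skipped at every sufficiently late probe. By Step 7, all iterations from some index on are then probes with skipped updates. Thus $B_k$ is eventually constant and H2 holds, which we have just shown to be impossible.

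Finally, $f_k\le F_k\le f_0$. If the level set is bounded, then $\{x_k\}$ is bounded and has only stationary accumulation points. Hence $g_k\to0$. □

**Theorem 3.2** (Complexity) *Let $f\ge f_{\rm low}$, and let $\nabla f$ be $L$-Lipschitz on $R^n$. Suppose that H3 holds and no update is skipped. For $\varepsilon>0$, Algorithm 2.1 reaches $\|g_k\|\le\varepsilon$ within*

$$(J+3)\left(1+\frac{9(N+1)}{\kappa_1\kappa_2}\cdot\frac{(L_0+L+\chi\varepsilon)(f_0-f_{\rm low})}{\varepsilon^2}\right) \tag{21}$$

*iterations. Each iteration uses one gradient evaluation and at most*

$$\max\left\{T,\ 1+\log_{1/\theta}\frac{L}{2\theta(1-\sigma)\tau L_0}\right\}$$

*function evaluations, where $\tau=1/18$.*

*Proof* If the algorithm stops, extend the sequence by $x_{k+1}=x_k$ and $\delta_k=0$. The proof of (14) is unaffected, and summing (14) gives

$$\sum_k\delta_k\le(N+1)(f_0-f_{\rm low})/\kappa_1. \tag{22}$$

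Suppose that $\|g_k\|>\varepsilon$ for $0\le k\le K$, and put

$$\bar\delta=\frac{\kappa_2\varepsilon^2}{9(L_0+L+\chi\varepsilon)} .$$

Consider any $J+3$ consecutive iterations among $0,\dots,K-1$. By Step 7, they contain either a free iteration that is not poor, or a probe together with its closing iteration. In the first case that iteration has $\delta_k\ge\varepsilon^2/L_0\ge\bar\delta$. In the second case one of the two has $\delta_k\ge\bar\delta$, because the right side of (19) increases with $\|g_k\|$. So $\lfloor K/(J+3)\rfloor\bar\delta$ is at most the right side of (22), and $K+1$ is at most (21).

An iteration with $\Delta_k>a_k$ evaluates $f$ at most $T$ times. At a floor iteration $\|d_k\|\le\|g_k\|/L_0$, so (17) shows that the accepted step size is either 1 or at least $2\theta(1-\sigma)\tau L_0/L$. This gives the bound on function evaluations. □

For finite $T$, the total number of evaluations is thus $O(\varepsilon^{-2})$. Carmon et al. [17] showed that, when the dimension is unrestricted, every method needs at least a constant times $L(f_0-f_{\rm low})\varepsilon^{-2}$ evaluations in the worst case. The order in $\varepsilon$ is therefore optimal.

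It remains to show that the safeguards do not obstruct fast local convergence. Theorem 3.2 of [4] assumes that $x_k\to x^*$, that the quasi-Newton step lies in the trust region, and that (20) holds. Below, the first two are conclusions, and for BFGS matrices so is the third.

**Theorem 3.3** (Superlinear convergence) *Suppose that H1 holds and that (2) is solved exactly. Let $x^*$ be a stationary accumulation point of $\{x_k\}$ such that $f$ is $C^2$ near $x^*$ and $\nabla^2f(x^*)$ is positive definite. Assume one of the following:*

(a) *Condition (20) holds and only finitely many updates are skipped.*

(b) *The Hessian is Lipschitz near $x^*$, $B_0$ is positive definite, and the update is standard BFGS with skipping, the update of [4], or (5) with (11).*

*Then $x_k\to x^*$, all sufficiently late iterations are free and satisfy $B_kd_k=-g_k$ and $x_{k+1}=x_k+d_k$, and*

$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).$$

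*Proof* Near $x^*$ we have $f(x)-f(x^*)=O(\|\nabla f(x)\|^2)$. Hence the KL property holds at $x^*$, and Lemma 3.2 applies. By Lemma 3.5, (b) implies (a), so we assume (a). All statements below are for large $k$.

Let $\varsigma>0$ be the smallest eigenvalue of $\nabla^2f(x^*)$. There is $\lambda_k\ge0$ with $(B_k+\lambda_kI)d_k=-g_k$ and $\lambda_k(\Delta_k-\|d_k\|)=0$. By (20), $d_k^TB_kd_k\ge\frac{\varsigma}{2}\|d_k\|^2$. Therefore

$$\|d_k\|\le\frac{2\|g_k\|}{\varsigma},\qquad \mathrm{pred}_k=\lambda_k\|d_k\|^2+\tfrac12d_k^TB_kd_k\ge\Bigl(\lambda_k+\frac{\varsigma}{4}\Bigr)\|d_k\|^2. \tag{23}$$

Taylor's formula and (20) give $f_k-f(x_k+d_k)=\mathrm{pred}_k+o(\|d_k\|^2)$, so $\rho_k\to1$. Hence $x_{k+1}=x_k+d_k$, $\delta_k=\mathrm{pred}_k$ and $c_k\to\infty$. Since $\|y_{k-1}\|=O(\|s_{k-1}\|)$, (4) and (23) show that $\widehat\Delta_k>\|d_k\|$. We also have

$$g_{k+1}=-\lambda_kd_k+o(\|d_k\|). \tag{24}$$

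By (23) and (24), $\|g_{k+1}\|\|d_k\|\le\delta_k$ and $\|d_k\|^3\le\delta_k$. Thus $\omega_k\ge\|d_k\|$, and $r_{k+1}\ge\|d_k\|$ at free iterations.

If $k$ is free and $\lambda_k>0$, then $\Delta_k=\|d_k\|<\widehat\Delta_k$. By (8), $r_k\le\Delta_k\le r_{k+1}$. There are infinitely many free iterations, because only finitely many updates are skipped. Along them the positive numbers $r_k$ tend to zero, by Lemma 3.2, and $r_k$ does not change at other iterations. So there are arbitrarily late free iterations with $\lambda_k=0$.

At such an iteration, (24) gives $\|g_{k+1}\|=o(\|d_k\|)$. By (23) the iteration is not poor, so $k+1$ is free. Furthermore,

$$\|d_{k+1}\|\le2\|g_{k+1}\|/\varsigma<\|d_k\|\le r_{k+1}.$$

Hence $\|d_{k+1}\|<\Delta_{k+1}$ and $\lambda_{k+1}=0$. By induction, all later iterations are free with $\lambda_k=0$. Then $\|g_{k+1}\|=o(\|g_k\|)$ by (23) and (24). Since $\|g_k\|$ and $\|x_k-x^*\|$ are of the same order, the result follows. □

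## 4 Examples

In all examples the subproblem is solved exactly. The first shows that H2 cannot be weakened for general matrices.

**Example 4.1** Let $M_k\ge1$ be any sequence with $\sum_k1/M_k<\infty$. Take $f(x)=x^2/4$ on $R$, $x_0=1$ and $B_k=M_k$. For any radii and any step sizes in $[0,1]$, we have $x_{k+1}\ge(1-1/(2M_k))x_k$. Hence $\inf_k|g_k|>0$.

The other examples concern the original algorithm of [4], in which $\Delta_k=\widehat\Delta_k$ for $k\ge1$. We take $\Delta_0=2$ and $\eta_k\ge\mu_2$. Then $\rho_k\ge1$ implies $\widehat\rho_k\ge\mu_2$, so the step is accepted and $c_{k+1}=\beta_2c_k$.

**Example 4.2** The original radius can fail with positive definite secant matrices. Let $f(x)=\frac12\|x\|^2$ on $R^2$, $x_0=(1,1)^T$ and $e_0=(-1,0)^T$. Define

$$B_k=e_ke_k^T+M_k(I-e_ke_k^T),\qquad e_{k+1}=d_k/\|d_k\|,$$

with $M_k>1$. Then $\rho_k\ge1$ and $B_{k+1}s_k=s_k=y_k$.

Suppose that $x_k^Te_k<0$, as is true for $k=0$. The radius $\Delta_k$ does not depend on $M_k$, so $d_k\to\min\{\Delta_k,-x_k^Te_k\}e_k$ as $M_k\to\infty$. Choose $M_k$ so large that $\|e_{k+1}-e_k\|\le2^{-k}/20$. Then $\|e_{k+1}-e_0\|\le1/10$. All steps so far lie in the closed convex cone $Q=\{(u,v):|v|\le-u/9\}$, so $x_{k+1}\in x_0+Q$. This set does not contain the origin.

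With the multiplier $\lambda_k\ge0$ of (2),

$$x_{k+1}^Td_k=-d_k^T(B_k+\lambda_kI-I)d_k\le0 .$$

Equality would give $x_{k+1}=-(B_k+\lambda_kI-I)d_k=0$. Hence $x_{k+1}^Te_{k+1}<0$, and the construction continues. The whole sequence lies in $x_0+Q$, so $\inf_k\|g_k\|>0$.

**Example 4.3** With the original radius, Theorem 3.1(ii) fails even for bounded matrices, and Theorem 3.1(i) fails for linear growth. For $\xi\in\{0,1\}$, let

$$f(u,v,w)=\tfrac12w^2+\xi uv+\bigl(\max\{0,u^2+v^2-4\}\bigr)^3 .$$

This function is $C^2$ and semialgebraic, and it has bounded level sets. We prescribe points $x_k=(0,q_k,w_k)$, where $q_k\in\{0,1\}$, $w_0=1$, $w_{k+1}=(1-t_k)w_k$ and $0<t_k\le\frac12$. Then $g_k=(\xi q_k,0,w_k)$. Set

$$d_k=x_{k+1}-x_k,\qquad B_k=\frac{g_kg_k^T}{t_kw_k^2}+I-\frac{d_kd_k^T}{\|d_k\|^2}.$$

The matrix $B_k$ is positive definite, $B_kd_k=-g_k$ and $\rho_k=2-t_k>1$. So the algorithm generates these points, with $c_k=\beta_2^k$, provided that $\|d_k\|\le\Delta_k$ for all $k$.

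For $\xi=0$, take $t_k=\frac12$ and let $q_k$ alternate between 0 and 1. Then $\|B_k\|\le3$ and $\widehat\Delta_k=c_k\|d_{k-1}\|\ge\|d_k\|$. The sequence has two accumulation points.

For $\xi=1$, fix $j_0\ge1$. Take $q_k=1$ and $t_k=\frac12$ when $k=16^j$ with $j\ge j_0$. For all other $k$, take $q_k=0$ and $t_k=1/(4(k+2))$. Since $1-1/(4(i+2))\ge((i+1)/(i+2))^{1/4}$, and at most $\log_{16}(k+1)$ halvings precede iteration $k$, we have $w_k\ge(k+1)^{-1/2}$. It follows that $\|B_k\|\le4k+9$.

Since $\|y_{k-1}\|=\|s_{k-1}\|$, we also have $\widehat\Delta_k\ge\beta_2^kw_k$. If $q_{k+1}=q_k$, then $\|d_k\|\le w_k$. Otherwise $\|d_k\|\le2\le\beta_2^k(k+1)^{-1/2}$, provided $j_0$ is large. So every step is feasible. The sequence accumulates at $(0,1,0)$, where the gradient is $(1,0,0)$.

## 5 Conclusions

A safeguarded radius removes the bound on the Hessian approximations from the convergence theory of [4]. For general symmetric matrices and $C^1$ objectives, divergence of $\sum_k1/(1+\|B_k\|)$ is the exact growth condition for stationarity of all accumulation points. For positive semidefinite secant updates and locally Lipschitz gradients, no growth condition is needed. Under the hypotheses of Theorems 3.1–3.3, the same algorithm has convergent iterates, optimal $O(\varepsilon^{-2})$ complexity and a superlinear local rate.

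These guarantees are for the safeguarded method; Examples 4.2 and 4.3 show that the global ones fail for the original radius. The complexity bound does not cover skipped updates. The study is theoretical, and the practical choice of $L_0$, $\kappa$ and $J$ has not been tested numerically.

## References

1. Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method. SIAM J Numer Anal. 1986;23:707–16.
2. Nocedal J, Yuan Y. Combining trust region and line search techniques. In: Yuan Y, editor. Advances in nonlinear programming. Dordrecht: Kluwer; 1998. p. 153–75.
3. Ahookhosh M, Amini K, Peyghami MR. A nonmonotone trust-region line search method for large-scale unconstrained optimization. Appl Math Model. 2012;36:478–87.
4. Wang X, Ding X, Qu Q. A new nonmonotone adaptive trust region line search method for unconstrained optimization. J Math Ind. 2020;10.
5. Li D. A trust region method with automatic determination of the trust region radius. Chin J Eng Math. 2006;23:843–8.
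6. Li DH, Fukushima M. A modified BFGS method and its global convergence in nonconvex minimization. J Comput Appl Math. 2001;129:15–35.
7. Powell MJD. On the global convergence of trust region algorithms for unconstrained minimization. Math Program. 1984;29:297–303.
8. Toint PhL. Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space. IMA J Numer Anal. 1988;8:231–52.
9. Rieussec J, Bastin F. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202; 2026.
10. Diouane Y, Habiboullah ML, Orban D. Complexity of trust-region methods in the presence of unbounded Hessian approximations. arXiv:2408.06243; 2024.
11. Dai YH. Convergence properties of the BFGS algorithm. SIAM J Optim. 2002;13:693–701.
12. Ding L, Jin Q, Yang J, Zhou B. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009; 2026.
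13. Absil PA, Mahony R, Andrews B. Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim. 2005;16:531–47.
14. Noll D, Rondepierre A. Convergence of linesearch and trust-region methods using the Kurdyka–Łojasiewicz inequality. In: Computational and analytical mathematics. New York: Springer; 2013.
15. Ouyang W, Milzarek A. A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2106.09340; 2021.
16. Qian Y, Tao T, Pan S, Qi H. GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property. arXiv:2504.11385; 2025.
17. Carmon Y, Duchi JC, Hinder O, Sidford A. Lower bounds for finding stationary points I. Math Program. 2020;184:71–120.
18. Shi ZJ, Guo JH. A new trust region method for unconstrained optimization. J Comput Appl Math. 2008;213:509–20.
19. Kamandi A, Amini K, Ahookhosh M. An improved adaptive trust-region algorithm. Optim Lett. 2017;11:555–69.
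20. Hamad F, Hinder O. A consistently adaptive trust-region method. arXiv:2408.01874; and A simple and practical adaptive trust-region method. arXiv:2412.02079; 2024.
21. Byrd RH, Khalfan HF, Schnabel RB. Analysis of a symmetric rank-one trust region method. SIAM J Optim. 1996;6:1025–39.
22. Byrd RH, Nocedal J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J Numer Anal. 1989;26:727–39.
23. Kurdyka K. On gradients of functions definable in o-minimal structures. Ann Inst Fourier. 1998;48:769–83.
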